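# On Comparing Residuals across Tangent Spaces: A Cramér Theorem for the Manifold Martingale Difference Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the Manifold Martingale Difference Divergence (MMDD) remains a divergence when it is applied to regression residuals, which lie in different tangent spaces. Suppose that residuals are compared by parallel transport and weighted by a Gaussian kernel in the covariates. On every symmetric space, and on every manifold whose sectional curvatures never vanish, we show that the answer is yes only when the fitted model lies in a flat. Otherwise, at every bandwidth, there are fixed alternatives against which the power of the wild bootstrap test tends to zero. The proof rests on a matrix-valued, non-stationary extension of Cramér's theorem, which classifies all positive semi-definite kernels that are a Gaussian times a unitary matrix. In contrast, the Laplace kernel and all other non-Gaussian powered exponential kernels give a divergence below a positive critical bandwidth.

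## 1. Introduction

Directions, covariance matrices and shapes are often modeled as responses on a Riemannian manifold $\mathcal M$, with Euclidean covariates $X$. Once a regression function $m$ has been fitted, one wants to know whether its residuals $\epsilon=\mathrm{Log}_{m(X)}(Y)$ still carry signal. The null hypothesis is

$$H_0:\ \mathbb E(\epsilon\mid X)=0\quad\text{a.s.}\tag{1}$$

In linear spaces, this can be tested by averaging inner products of residuals against a kernel in the covariates, as in the martingale difference divergence (Shao & Zhang, 2014; Su & Zheng, 2017; Lee et al., 2020). Zeng et al. (2026) carried the construction to manifolds, with Gaussian and Laplace kernels. Their theory concerns a constant $m$, so that all residuals share one tangent space. Their application also uses the statistic as a diagnostic for a nonconstant fit. The residuals $\epsilon_i$ and $\epsilon_j$ then belong to different tangent spaces, and the meaning of their inner product is left open. The canonical intrinsic meaning is given by parallel transport along the connecting geodesic. We ask whether the result is still a divergence.

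Existing work does not settle this. Cai et al. (2026) test Fréchet regression models through held-out losses and avoid residuals. Scalar weights multiplied by transport appear in vector diffusion maps (Singer & Wu, 2012), where definiteness is not required. Hutchinson et al. (2021) build valid kernels on tangent bundles by projecting from an ambient space, but projection does not preserve length. Feragen et al. (2015) show that Gaussian kernels of a curved geodesic distance cannot be positive definite at all bandwidths. Here the distance is Euclidean and the scalar kernel is positive definite, so any obstruction must come from holonomy.

The closest analytic result is the theorem of Cramér (1936), which implies that a characteristic function with Gaussian modulus has linear phase. This is the scalar, translation-invariant case of our problem. Overlaps of coherent states (Bargmann, 1961) supply non-stationary examples, and Marwah & Lütkenhaus (2019) characterize their finite Gram matrices in terms of both moduli and phases. We know of no earlier classification from the modulus alone without stationarity, or for noncommuting phases.

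We make four contributions. (1) We classify all unitary-valued $U$ for which a Gaussian times $U$ is positive semi-definite on an open set. No regularity is assumed, and one bandwidth suffices. This settles the question of nonnegativity for every isometric way of comparing residuals. (2) For geodesic transport on symmetric spaces and on manifolds of nonvanishing sectional curvature, we show that only flat models survive. (3) We show that the obstruction is special to the exponent $2$ among powered exponential kernels. (4) We derive the consequences for the wild bootstrap test and give a bandwidth-free repair on spheres.

Section 2 defines the residual MMDD and states the main theorems. Section 3 treats the test, Section 4 gives examples, and Section 5 returns to spherical responses. Section 6 discusses limitations. Proofs are in Appendix A.

## 2. Residual Manifold Martingale Difference Divergence

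### 2.1. Preliminaries

Let $\mathcal M$ be a complete connected Riemannian manifold of dimension $d$, with distance $\rho$ and curvature tensor $R$. The model $m$ is treated as fixed, for example because it was fitted on an independent sample.

**Assumption 2.1.** The covariate $X$ takes values in a bounded open convex set $\Omega\subset\mathbb R^p$, and every nonempty open subset of $\Omega$ has positive probability. The map $m$ is smooth near $\bar\Omega$. Almost surely $Y$ is outside the cut locus of $m(X)$, and $\mathbb E\|\epsilon\|^2<\infty$.

We translate the covariates so that $0\in\Omega$, and put $o=m(0)$. An *alternative* is a conditional law of $Y$ given $X$ that satisfies Assumption 2.1 and violates (1).

**Definition 2.2** (Comparison rule). A comparison rule is a family of linear isometries $P(x,y):T_{m(y)}\mathcal M\to T_{m(x)}\mathcal M$, smooth near $\bar\Omega\times\bar\Omega$, with $P(x,x)=I$ and $P(y,x)=P(x,y)^{-1}$. Its *holonomy* is the orthogonal map of $T_o\mathcal M$ given by

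$$U(x,y)=P(0,x)P(x,y)P(y,0).\tag{2}$$

The main example is *geodesic transport*, that is, parallel transport along the minimizing geodesic from $m(y)$ to $m(x)$. Whenever we use it, we assume that $m(y)$ is outside the cut locus of $m(x)$ for all $x,y\in\bar\Omega$.

A matrix-valued kernel $L$ is positive semi-definite (PSD) if $\sum_{i,j}v_i^*L(x_i,x_j)v_j\ge0$ for all finite families of points $x_i$ and complex vectors $v_i$.

### 2.2. Test Statistic

For $0<\beta\le2$ and $h>0$, let

$$K_{\beta,h}(z)=\exp\{-\|z\|^\beta/(2h^\beta)\}.$$

Thus $\beta=2$ is the Gaussian kernel and $\beta=1$ is the Laplace kernel.

**Definition 2.3** (Residual MMDD). With $(X',\epsilon')$ an independent copy of $(X,\epsilon)$, set

$$D_{\beta,h}=\mathbb E\big[\langle\epsilon,P(X,X')\epsilon'\rangle\,K_{\beta,h}(X-X')\big].$$

The *critical bandwidth* is

$$h^*_\beta=\sup\{h>0:\ K_{\beta,h}(x-y)U(x,y)\text{ is PSD on }\Omega\},\qquad \sup\emptyset=0.$$

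When $m$ is identically the Fréchet mean and $P=I$, the quantity $D_{\beta,h}$ is the MMDD of Zeng et al. (2026). From an i.i.d. sample we form

$$T_n=\frac1{n-1}\sum_{i\ne j}H_{ij},\qquad H_{ij}=\langle\epsilon_i,P(X_i,X_j)\epsilon_j\rangle K_{\beta,h}(X_i-X_j).$$

Clearly $D_{\beta,h}=0$ under $H_0$. The critical bandwidth governs the converse.

**Proposition 2.4.** *Under Assumption 2.1, the following hold for every comparison rule.*

1. *If $h<h^*_\beta$, then $D_{\beta,h}>0$ under every alternative.*
2. *If $h>h^*_\beta$, there are alternatives with $D_{\beta,h}<0$ and alternatives with $D_{\beta,h}=0$. Their regression functions can be taken smooth and arbitrarily close to $m$ in the uniform distance.*
3. *$h_\beta^*=\infty$ if and only if $U\equiv I$.*

### 2.3. Positivity Properties

Our first theorem is a statement about kernels alone. Call $B$ an *abelian form* if it is an alternating real-bilinear map from $\mathbb R^p\times\mathbb R^p$ to the skew-Hermitian $d\times d$ matrices, and all its values commute. Write $\|B\|=\sup_{\|u\|=\|v\|=1}\|B(u,v)\|_{\rm op}$.

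**Theorem 2.5** (Matrix Cramér theorem). *Let $\Omega\subset\mathbb R^p$ be any open set containing $0$, and let $h>0$. Let $U$ be any function from $\Omega\times\Omega$ to the unitary $d\times d$ matrices with $U(x,0)=U(0,x)=I$. Then*

$$e^{-\|x-y\|^2/(2h^2)}\,U(x,y)$$

*is PSD on $\Omega$ if and only if $U(x,y)=\exp B(x,y)$ for an abelian form $B$ with $\|B\|\le h^{-2}$.*

The normalization at $0$ loses nothing, since it is achieved by the change of frame (2). For every comparison rule on every manifold, we obtain

$$h_2^*=\begin{cases}\|B\|^{-1/2}&\text{if }U=\exp B\text{ for an abelian form }B,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

With a single covariate there are no nonzero alternating forms, so any holonomy at all gives $h_2^*=0$.

We next identify the models for which geodesic transport meets this condition. Put $a(x)=\mathrm{Log}_o(m(x))$, and call $m$ *flat* if $R(a(x),a(y))=0$ for all $x,y\in\Omega$. On a symmetric space, this says that $a$ takes values in the tangent space of a flat through $o$. If no sectional curvature vanishes, it says that $m$ moves along a single geodesic.

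**Theorem 2.6.** *Suppose that Assumption 2.1 holds, $P$ is geodesic transport, and either*

(G1) *$\mathcal M$ is a Riemannian symmetric space, or*

(G2) *no sectional curvature of $\mathcal M$ is zero.*

*If $m$ is flat, then $U\equiv I$ and $h_2^*=\infty$. If $m$ is not flat, then $h_2^*=0$.*

Small triangles have little holonomy, so one might expect a small bandwidth to restore positivity. Theorem 2.6 shows that this expectation is false for the Gaussian kernel. It is correct for every other exponent. Let

$$D^0_{\beta,h}=\mathbb E\big[\langle P(0,X)\epsilon,P(0,X')\epsilon'\rangle K_{\beta,h}(X-X')\big]$$

be the divergence obtained by first moving all residuals to $o$.

**Theorem 2.7.** *Suppose that Assumption 2.1 holds and $0<\beta<2$. For every comparison rule there is a constant $C$, not depending on the law of $(X,Y)$, such that*

$$|D_{\beta,h}-D^0_{\beta,h}|\le Ch\,D^0_{\beta,h},\qquad 0<h\le1,$$

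*and $h_\beta^*\ge\min(1,1/C)$.*

In the setting of Theorem 2.6, every non-flat model therefore has

$$h_2^*=0\qquad\text{and}\qquad 0<h_\beta^*<\infty\quad\text{for all }0<\beta<2.$$

## 3. Wild Bootstrap Test

We calibrate $T_n$ with the multiplier scheme of Lee et al. (2020) and Zeng et al. (2026), at a level $\alpha\in(0,1)$.

1. **Draw multipliers**: take i.i.d. $\eta_i$ with mean $0$ and variance $1$, independent of the data.
2. **Perturb the statistic**: compute $T_n^*=(n-1)^{-1}\sum_{i\ne j}\eta_i\eta_jH_{ij}$.
3. **Decide**: reject when $T_n$ exceeds the conditional $(1-\alpha)$-quantile $Q_n^*$ of $T_n^*$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds.*

1. *If $h<h_\beta^*$, then $\Pr(T_n>Q_n^*)\to1$ under every fixed alternative.*
2. *If $h>h_\beta^*$, then $\Pr(T_n>Q_n^*)\to0$ under some fixed alternative with a smooth regression function.*

*In particular, for geodesic transport under (G1) or (G2), the Gaussian test at any given bandwidth is consistent against all fixed alternatives if and only if $m$ is flat.*

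## 4. Examples

We examine the three response spaces of Zeng et al. (2026) and add a fourth. The rule is always geodesic transport, and all calculations are exact.

**Example 1: The sphere $\mathbb S^2$.** A flat model stays on a great circle. A direction that precesses along a circle of latitude,

$$m(x)=(\sin\theta\cos x,\ \sin\theta\sin x,\ \cos\theta),\qquad0<\theta<\pi/2,$$

therefore has $h_2^*=0$, however short the interval $\Omega$ and however small $\theta$.

At large bandwidths, three points can exhibit the defect. Suppose that three design points have pairwise kernel value $k$, and that their fitted values are the three coordinate vectors. The holonomy is a rotation by $\pi/2$. Viewing tangent planes as complex lines, the kernel matrix is $I+kN$, where $N$ has characteristic polynomial $\lambda^3-3\lambda$. Its least eigenvalue is $1-\sqrt3\,k$.

**Example 2: Univariate Gaussian laws in Wasserstein space.** In the coordinates given by the mean and standard deviation, this space is a Euclidean half-plane. Thus $U\equiv I$, and every bandwidth works.

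**Example 3: Positive definite matrices.** Under the affine-invariant metric, the curvature at the identity is $R(a,b)c=-\frac14[[a,b],c]$. The Gaussian residual MMDD is therefore a divergence exactly when the matrices $m(0)^{-1/2}m(x)m(0)^{-1/2}$ all commute. For the model $m(x)=\exp(\sum_jx_jA_j)$, this requires the coefficient matrices $A_j$ to commute.

**Example 4: A finite positive threshold.** For $b\neq0$, give $\mathbb R^2\times\mathbb C$ the metric

$$\|dx\|^2+|dz+ib(x_1dx_2-x_2dx_1)z|^2,$$

and let $m(x)=(x,0)$. The metric is complete because $\|x\|$ and $|z|$ are 1-Lipschitz. Projection to $\mathbb R^2$ does not increase length, so straight lines in $\{z=0\}$ minimize for all time. Along this plane, the Christoffel symbols give the trivial tangential connection and the normal connection $d+ib(x_1dx_2-x_2dx_1)$. Hence

$$U(x,y)=I_2\oplus e^{ib(x_1y_2-x_2y_1)},\qquad h_2^*=|b|^{-1/2}.$$

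Nonzero abelian forms thus occur for geodesic transport, and Theorem 2.6 fails without a geometric hypothesis.

## 5. Application

The residual diagnostic of Zeng et al. (2026) concerns wind directions on $\mathbb S^2$. On spheres, no other invariant isometric rule is available. Positivity can, however, be restored by a scalar damping factor.

**Proposition 5.1.** *Let $\mathcal M=\mathbb S^d$ with $d\ge2$.*

1. *Geodesic transport is the only continuous $O(d+1)$-equivariant family of linear isometries between tangent spaces at non-antipodal points that is the identity on the diagonal.*
2. *For every $\beta\in(0,2]$ and $h>0$, the quantity*
$$\mathbb E\Big[\cos^2\!\Big(\frac{\rho(m(X),m(X'))}2\Big)\langle\epsilon,P(X,X')\epsilon'\rangle K_{\beta,h}(X-X')\Big],$$
*with $P$ geodesic transport, is nonnegative and vanishes exactly under $H_0$.*

Two other readings of the diagnostic also give divergences. One may use $D^0_{\beta,h}$, which depends on a reference point. Or one may use the ambient inner product, which is the projected kernel of Hutchinson et al. (2021) and is not an isometric rule. Our results therefore do not contradict the data analysis of Zeng et al. (2026), nor do they concern their test of a constant mean.

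## 6. Conclusion and Discussion

A Gaussian kernel is compatible with an isometric comparison of residuals only when the holonomy is abelian with a bilinear phase. For geodesic transport on the usual response manifolds, this leaves only flat models. The Laplace kernel tolerates any smooth holonomy once its bandwidth is small. The same conclusions apply to Gaussian process covariances formed by multiplying these kernels by transport along $m$.

The negative results are qualitative. They do not bound the size of the negative eigenvalues, which may be very small at small bandwidths. We have also not treated fitting and testing on the same sample. Finally, the proof of Theorem 2.5 uses traces, and we do not know whether the theorem holds for infinite-dimensional tangent spaces.

# A. Appendix

Put $\sigma(x)=P(0,x)\,\mathbb E(\epsilon\mid X=x)\in T_o\mathcal M$. Then $H_0$ says that $\sigma(X)=0$ a.s., and

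$$D_{\beta,h}=\mathbb E\big[\sigma(X)^\top U(X,X')\sigma(X')\,K_{\beta,h}(X-X')\big].\tag{4}$$

We use two standard facts. First, a PSD kernel $L$ with $L(x,x)=I$ factors as $L(x,y)=\psi_x^*\psi_y$, where the $\psi_x$ are isometries from $\mathbb C^d$ into a Hilbert space. Second, $K_{\beta,h}$ is the characteristic function of an isotropic stable law. This law is a Gaussian scale mixture, so its density $w_h$ is strictly positive.

### A.1. Proof of Proposition 2.4

*Proof.* (1) Choose $h'>h$ with $K_{\beta,h'}(x-y)U(x,y)=\psi_x^*\psi_y$. The map $x\mapsto\psi_x$ is continuous because the kernel is. Write $K_{\beta,h}=K_{\beta,h'}K_{\beta,h''}$, where $h^{-\beta}=h'^{-\beta}+h''^{-\beta}$. By (4),

$$D_{\beta,h}=\int\big\|\mathbb E[e^{i\omega\cdot X}\psi_X\sigma(X)]\big\|^2w_{h''}(\omega)\,d\omega\ge0.$$

If this vanishes, uniqueness of Fourier transforms gives $\psi_X\sigma(X)=0$ a.s., and so $H_0$ holds.

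(2) The kernel is real, symmetric and not PSD. Hence its quadratic form is negative at some points $x_j$ and real vectors $v_j$. Take smooth bumps $b_j\ge0$ supported near $x_j$ with $\mathbb Eb_j(X)=1$. If the supports are small, continuity shows that (4) is negative for $\sigma_-=\sum_jb_jv_j$.

A single narrow bump at another point gives a field $\sigma_+$, with support disjoint from that of $\sigma_-$, for which (4) is positive. Some convex combination of $\sigma_-$ and $\sigma_+$ therefore makes (4) zero, and it is not a.s. zero.

For either resulting field $\sigma$, set $Y=\exp_{m(X)}(\delta P(X,0)\sigma(X))$. For all small $\delta>0$, the residual is $\delta P(X,0)\sigma(X)$, which gives the required alternative.

(3) If $U\equiv I$, every bandwidth gives a PSD kernel. Conversely, if $h_\beta^*=\infty$, then $U$ is a pointwise limit of PSD kernels, so $U(x,y)=\psi_x^*\psi_y$. Since $\psi_0^*\psi_x=I$ and both maps are isometries, $\psi_x=\psi_0$. Thus $U\equiv I$. $\square$

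### A.2. Proof of Theorem 2.5

As in Cramér's proof, positivity first yields an entire extension. His next step takes a logarithm, which is not available for noncommuting matrices. We instead deform closed quadrilaterals into the complex domain and apply the lemma behind the uncertainty principle of Hardy (1933).

**Lemma A.1.** *Let $f$ be entire, with $|f(s+it)|\le Ce^{cs^2}$ and $|f(s)|\le C$ for all real $s,t$, where $c>0$. Then $f$ is constant.*

*Proof.* For $\delta>0$, consider $g(\tau)=f(\tau)e^{i\delta\tau^2}$ on the first quadrant. We have $|g(s+it)|\le Ce^{cs^2-2\delta st}$, so $|g|\le C$ where $t\ge cs/(2\delta)$. Also $|g|\le C$ on the real axis. The remaining sector has angle less than $\pi/2$, and $g$ has order at most $2$. The Phragmén–Lindelöf theorem gives $|g|\le C$ there too.

Letting $\delta\to0$ bounds $f$ on the quadrant. The same argument applies to $f(-\tau)$ and $\overline{f(\pm\bar\tau)}$, and Liouville's theorem finishes the proof. $\square$

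*Proof of Theorem 2.5.* Rescale so that $h=1$. For $z\in\mathbb C^p$ write $z^2=\sum_jz_j^2$, and let $\|z\|$ be the Hermitian norm. In Steps 1–4, assume that the kernel is PSD. Then $U(x,x)=I$ and $U(y,x)=U(x,y)^{-1}$, and there are isometries $\psi_x$ with

$$\psi_x^*\psi_y=e^{-(x-y)^2/2}U(x,y).$$

**Step 1. Entire extension.** The projections $\Pi_x=\psi_x\psi_x^*$ satisfy

$$\mathrm{tr}(\Pi_x\Pi_y)=d\,e^{-(x-y)^2}.$$

At real points, the same inner products are produced by the entire $\ell^2$-valued function

$$\phi(z)=\sqrt d\,e^{-z^2}\big(2^{|k|/2}z^k/\sqrt{k!}\big)_{k\in\mathbb N_0^p}.$$

Hence $\phi(x)\mapsto\Pi_x$ extends to a linear isometry $J$ from the closed span of $\phi(\Omega)$ into the Hilbert–Schmidt operators. This span contains every $\phi(z)$, because a vector orthogonal to $\phi(\Omega)$ is orthogonal to all $\phi(z)$ by the identity theorem.

Since $\Pi_x\psi_0=e^{-x^2/2}\psi_x$, the formulas

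$$\psi_z=e^{z^2/2}\,(J\phi(z))\,\psi_0,\qquad U(z,w)=e^{(z-w)^2/2}\,\psi_{\bar z}^*\psi_w$$

define entire extensions of $\psi$ and $U$. The identities $U(z,w)U(w,z)=I$ and $U(z,z)=U(z,0)=U(0,z)=I$ persist by the identity theorem. By construction, $U(z,w)^*=U(\bar w,\bar z)$. In particular, $U$ is unitary on all of $\mathbb R^p\times\mathbb R^p$.

**Step 2. A growth bound in a moving frame.** Let

$$G(z)=U(\bar z,z)=e^{-2\|\mathrm{Im}\,z\|^2}\psi_z^*\psi_z.$$

This matrix is PSD and has inverse $G(\bar z)$, so it is positive definite. The map $\chi_z=e^{-\|\mathrm{Im}\,z\|^2}\psi_zG(z)^{-1/2}$ is an isometry. Using $G(\bar z)=G(z)^{-1}$, we obtain

$$\chi_{\bar z}^*\chi_w=e^{-\|\mathrm{Im}\,z\|^2-\|\mathrm{Im}\,w\|^2-(z-w)^2/2}\;G(z)^{1/2}U(z,w)G(w)^{-1/2}.$$

The scalar factor has modulus $e^{-\|z-\bar w\|^2/2}$, and the left side is a contraction. Therefore

$$\big\|G(z)^{1/2}U(z,w)G(w)^{-1/2}\big\|_{\rm op}\le e^{\|z-\bar w\|^2/2}.\tag{5}$$

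**Step 3. A four-point identity.** Fix $c,u,v\in\mathbb R^p$. For $\tau\in\mathbb C$, put

$$z_1=c+\tau v,\quad z_2=c-\tau v,\quad z_3=z_1+u,\quad z_4=z_2+u,$$

and consider the entire function

$$f(\tau)=\mathrm{tr}\big[U(z_1,z_2)U(z_2,z_3)U(z_3,z_4)U(z_4,z_1)\big].$$

The factors $G^{\pm1/2}$ in (5) cancel in this cyclic trace. Moreover, each difference $z_j-\bar z_{j+1}$, with $z_5=z_1$, depends on $\tau$ only through its real part. Thus (5) gives

$$|f(\tau)|\le d\exp\{\|u\|^2+8\|v\|^2(\mathrm{Re}\,\tau)^2\}.$$

For real $\tau$ all four factors are unitary, so $|f(\tau)|\le d$. By Lemma A.1, $f(1)=f(0)=d$. A unitary matrix with trace $d$ is the identity. Taking $c=(x+y)/2$ and $v=(x-y)/2$ and rearranging, we find that for all real $x,y,u$,

$$U(x+u,y+u)\,U(x,y+u)^{-1}=U(x+u,y)\,U(x,y)^{-1}.\tag{6}$$

**Step 4. Solving the identity.** We twice use the elementary fact that a three-index tensor vanishes if it is symmetric in its first two indices and antisymmetric in its last two.

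Apply (6) $k$ times with increment $u/k$, advancing $y$ each time. This gives

$$U(x+u/k,y+u)\,U(x,y+u)^{-1}=U(x+u/k,y)\,U(x,y)^{-1}.$$

Let $A_u=(\partial_uU)U^{-1}$, where $\partial_u$ differentiates in $x$. This matrix is skew-Hermitian and linear in $u$. Subtracting $I$, multiplying by $k$ and letting $k\to\infty$ yields $A_u(x,y+u)=A_u(x,y)$. By linearity, $A_u(x,y+tu)=A_u(x,y)$ for all real $t$. Differentiating in $t$ and polarizing gives

$$\partial_{y_i}A_{e_j}+\partial_{y_j}A_{e_i}=0.$$

The tensor $\partial_{y_k}\partial_{y_i}A_{e_j}$ therefore vanishes. Since $A_u(x,0)=0$, we conclude that $A_u(x,y)=B_x(u,y)$ for an alternating bilinear map $B_x$.

Equality of mixed derivatives in $\partial_uU=B_x(u,y)U$ now gives

$$\partial_vB_x(u,y)-\partial_uB_x(v,y)+[B_x(u,y),B_x(v,y)]=0.$$

The parts of degree one and degree two in $y$ vanish separately. By the first, the tensor $\partial_vB_x(u,y)$ is symmetric in $(v,u)$. It is also antisymmetric in $(u,y)$, so it vanishes, and $B_x=B$ is constant.

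By the second, $T(u,y,v,y')=[B(u,y),B(v,y')]$ is antisymmetric in $(y,y')$. It is also antisymmetric in $(u,y)$ and in $(v,y')$, so it is totally antisymmetric. Exchanging the pairs $(u,y)$ and $(v,y')$ is an even permutation, yet it reverses the commutator. Hence $T=0$, and $B$ is an abelian form.

Finally, $\frac{d}{dt}U(tx,y)=B(x,y)U(tx,y)$ and $U(0,y)=I$. Thus $U=\exp B$.

**Step 5. The threshold.** Let $B$ be any abelian form. In a suitable orthonormal basis, $B(x,y)=\mathrm{diag}(i\,x^\top S_jy)$ with real antisymmetric matrices $S_j$, and $\|B\|=\max_j\|S_j\|_{\rm op}$. After removing the factor $e^{-x^2/2}e^{-y^2/2}$, the kernel is PSD exactly when each scalar kernel $\exp\{x^\top(I+iS_j)y\}$ is PSD.

If $I+iS_j$ is PSD, this holds by the Schur product theorem. Conversely, the matrix of mixed second derivatives of a smooth PSD kernel at $(0,0)$ is PSD, and here it equals $I+iS_j$. The spectrum of $iS_j$ is symmetric about zero, so the condition is $\|S_j\|_{\rm op}\le1$. $\square$

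### A.3. Proof of Theorem 2.6

We need the classical expansion of holonomy, with a remainder that is uniform for thin triangles.

**Lemma A.2.** *Let $q$ range over a compact set, and let $a,b\in T_q\mathcal M$ have norm at most $r$. Uniformly for small $r$, parallel transport around the geodesic triangle $q\to\exp_qb\to\exp_qa\to q$ equals*

$$I+\tfrac12R(a,b)+O(r\|a\wedge b\|).$$

*Proof.* Use normal coordinates $Z$ at $q$ and a radially parallel frame, so that the two radial sides contribute the identity. The connection form satisfies $\omega_Z(Z)=0$ and $\omega_Z(V)=\frac12R(Z,V)+O(\|Z\|^2\|V\|)$. The Christoffel symbols satisfy $\Gamma_Z(Z,Z)=0$ and $\Gamma_Z=O(\|Z\|)$. Splitting $V$ into parts parallel and orthogonal to $Z$ gives

$$\omega_Z(V)=\tfrac12R(Z,V)+O(\|Z\|\|Z\wedge V\|),\qquad\Gamma_Z(V,V)=O(\|V\|\|Z\wedge V\|).$$

Let $Z(t)$, $0\le t\le1$, be the side from $b$ to $a$, and put $L=Z\wedge\dot Z$. Both $Z$ and $\dot Z$ are $O(r)$. The geodesic equation gives $\ddot Z=O(r\|L\|)$ and $\dot L=O(r^2\|L\|)$. By Grönwall's inequality and Taylor's formula, both $L(t)$ and $b\wedge a$ equal $L(0)+O(r^2\|L(0)\|)$. Hence

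$$\omega_Z(\dot Z)=-\tfrac12R(a,b)+O(r\|a\wedge b\|).$$

Integrating the transport equation $\dot V=-\omega_Z(\dot Z)V$ proves the claim. $\square$

For constant vectors $u,v\in\mathbb R^p$, write $m_u=\partial_um$ and $m_{uv}=\nabla_um_v=m_{vu}$.

**Lemma A.3.** *Suppose that geodesic transport has holonomy $U=\exp B$ for an abelian form $B$.*

1. *The endomorphism $R(m_u,m_v)$ is parallel along $m$, and equals $2B(u,v)$ in the frame $P(x,0)$.*
2. *$R(m_u,m_{uu})=0$ for every $u$.*

*Proof.* (1) For a vector field $V$ along $m$, we have $\nabla_uV(x)=\frac d{dt}\big|_{t=0}P(x,x+tu)V(x+tu)$. In the frame $P(x,0)$, this reads $\nabla_u=\partial_u+B(x,u)$. Thus $R(m_u,m_v)=[\nabla_u,\nabla_v]=2B(u,v)$. This matrix is constant and commutes with the connection form, so it is parallel.

(2) We have $U(x,y)U(y,z)U(z,x)=\exp B(y-x,z-x)$, so collinear covariates have trivial holonomy. Put

$$a_\pm=\mathrm{Log}_{m(x)}m(x\pm tu)=\pm tm_u+\tfrac12t^2m_{uu}+O(t^3).$$

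Then $a_+\wedge a_-=t^3m_u\wedge m_{uu}+O(t^4)$. Apply Lemma A.2, divide by $t^3$, and let $t\to0$. $\square$

*Proof of Theorem 2.6.* Suppose that $h_2^*>0$, so that $U=\exp B$ by Theorem 2.5. Steps 1–4 show that $B=0$ and that $m$ is flat. Step 5 proves the converse.

Under (G1) we use the following standard facts (Helgason, 1978, Chapters IV and V). The Lie algebra of the isometry group splits as $\mathfrak k\oplus\mathfrak p$, with $\mathfrak p=T_o\mathcal M$ and $\mathfrak k$ acting faithfully on $\mathfrak p$. The curvature is $R(a,b)=-\mathrm{ad}[a,b]$ on $\mathfrak p$. For $c\in\mathfrak p$, transport along the geodesic $ge^{tc}o$, $0\le t\le1$, is the differential of $ge^cg^{-1}$. On each non-Euclidean irreducible factor of the universal cover, $\langle R(a,b)b,a\rangle$ is a nonzero multiple of $\|[a,b]\|^2$. Consequently $R(a,b)b=0$ implies $R(a,b)=0$.

**Step 1. Under (G1), $B=0$.** Since $\nabla R=0$, differentiating in Lemma A.3(1) and polarizing Lemma A.3(2) give

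$$R(m_{uu},m_v)+R(m_u,m_{uv})=0,\qquad R(m_v,m_{uu})+2R(m_u,m_{uv})=0.$$

These equations imply $R(m_v,m_{uu})=0$. By polarization, $R(m_v,m_{uw})=0$ for all $u,v,w$.

Put $F=R(m_u,m_v)$. The first Bianchi identity now gives $Fm_{wv}=0$ for all $w$. As $F$ is parallel, so is the vector field $Fm_v$. Hence

$$0=[\nabla_u,\nabla_v](Fm_v)=F^2m_v.$$

Since $F$ is skew-symmetric, $Fm_v=0$. Therefore $F=0$, and so $B=0$.

**Step 2. Under (G1), $m$ is flat.** Let $a=a(x)$ and $b=a(y)$. Write the minimizing geodesic from $m(x)$ to $m(y)$ as $e^ae^{tc}o$ with $c\in\mathfrak p$. The isometry $e^{-b}e^ae^c$ fixes $o$, and its differential there is $U(y,x)=I$. It is therefore the identity, so $e^c=e^{-a}e^b$. Conjugation by the geodesic symmetry at $o$ gives $e^{-c}=e^ae^{-b}$. Comparing the two identities shows that $e^a$ and $e^b$ commute.

On $\mathfrak p$, the map $-(\mathrm{ad}\,a)^2$ is the Jacobi operator $R(\cdot,a)a$. Its eigenvalues are real and less than $\pi^2$, since $o$ has no conjugate point on the segment to $m(x)$. Because $\mathrm{ad}\,a$ interchanges $\mathfrak k$ and $\mathfrak p$, its square has the same nonzero eigenvalues on both. So every eigenvalue of $\mathrm{ad}\,a$ has imaginary part in $(-\pi,\pi)$.

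It follows that $\mathrm{ad}\,a$ is the principal logarithm of $\mathrm{Ad}(e^a)$, and hence a polynomial in it. The same holds for $b$. Thus $\mathrm{ad}\,a$ and $\mathrm{ad}\,b$ commute, which gives $R(a,b)=0$.

**Step 3. Under (G2), $B=0$.** Suppose that $B(u,v)\ne0$. By Lemma A.3(1), the restriction of $m$ to $\Omega\cap\mathrm{span}(u,v)$ is an immersion. By Lemma A.3(2) and (G2), $m_{ww}$ is a multiple of $m_w$ for every $w$ in this plane. The immersed surface is therefore totally geodesic, and straight lines are unparametrized geodesics of its induced metric $g$.

Beltrami's theorem states that a surface metric whose geodesics are straight lines has constant curvature $\kappa$. Here $\kappa\ne0$, by (G2) and the Gauss equation. On the tangent plane of the surface, $R(m_u,m_v)$ acts as $\kappa\sqrt{\det g}$ times a quarter turn, where $g$ is written in the basis $u,v$. Both this endomorphism and the tangent plane are parallel, so $\det g$ is constant.

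Since straight lines are geodesics, the Christoffel symbols of $g$ have the form $\Gamma_{ij}^k=\varphi_i\delta_j^k+\varphi_j\delta_i^k$. Contracting gives

$$3\varphi_i=\sum_k\Gamma_{ik}^k=\partial_i\log\sqrt{\det g}=0.$$

Thus $g$ is flat, contradicting $\kappa\ne0$.

**Step 4. Under (G2), $m$ is flat.** We may assume that $m$ is not constant. Over the compact set $m(\bar\Omega)$, we have $\|R(a,b)\|\ge c_0\|a\wedge b\|$ for some $c_0>0$. All triangles with vertices in $m(\Omega)$ have trivial holonomy. By Lemma A.2, there is therefore a $\delta>0$ with the following property: for each $q\in m(\Omega)$, the logarithms at $q$ of the points of $m(\Omega)$ within distance $\delta$ lie in one line $L_q$. This line is unique, because the connected set $m(\Omega)$ has no isolated point.

Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=o$ and $\dot\gamma(0)\in L_o$. Call $x$ *good* if $a(x)=t\dot\gamma(0)$ and $L_{m(x)}=\mathbb R\dot\gamma(t)$ for some $t$. The origin is good.

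Suppose that $x$ is good and $y$ is close to $x$. Then $m(y)=\gamma(t')$ with $|t'-t|=\rho(m(x),m(y))$. Since $a(\bar\Omega)$ is a compact subset of the open range of $\mathrm{Log}_o$, we get $a(y)=t'\dot\gamma(0)$. Either $t'=t$, or $L_{m(y)}$ contains the nonzero vector $\mathrm{Log}_{m(y)}m(x)=(t-t')\dot\gamma(t')$. In both cases $y$ is good. The required closeness is uniform in $x$, so every point of $\Omega$ is good. Thus the vectors $a(x)$ are collinear, and $m$ is flat.

**Step 5. Flat models have trivial holonomy.** Suppose that $m$ is flat. The vectors $a(x)$ commute under (G1) and are collinear under (G2). In both cases,

$$t\mapsto\exp_o\{a(x)+t(a(y)-a(x))\}$$

is a geodesic from $m(x)$ to $m(y)$. The triangle it forms with the two radial geodesics has trivial holonomy. Under (G1), this follows from $e^{-b}e^ae^{b-a}=1$. Under (G2), all three sides run along one parametrized geodesic.

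It remains to check that this geodesic is the minimizing one. Fix $x$ and let $V(y)$ be its initial velocity. The set of $y$ with $V(y)=\mathrm{Log}_{m(x)}m(y)$ contains $x$ and is closed by continuity. It is also open, because $\exp_{m(x)}$ is injective on the open range of $\mathrm{Log}_{m(x)}$. So it is all of $\Omega$. Hence $U\equiv I$ and $h_2^*=\infty$. $\square$

### A.4. Proof of Theorem 2.7

*Proof.* We use a Fourier perturbation argument of Gårding type. Let $w^{(p)}$ be the radial profile of the stable density $w_1$ in dimension $p$. It is positive and continuous, and $r^{p+\beta}w^{(p)}(r)$ has a finite positive limit as $r\to\infty$ (Blumenthal & Getoor, 1960). Hence $w^{(p)}(r)\asymp(1+r)^{-p-\beta}$.

The identity $\frac d{dr}w^{(p)}(r)=-2\pi r\,w^{(p+2)}(r)$ holds for Gaussian densities, and therefore for their scale mixtures. Since $w_h(\omega)=h^pw_1(h\omega)$, we obtain for $0<h\le1$

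$$\|\nabla w_h(\omega)\|\le C_1h\,w_h(\omega),\qquad w_h(\omega)\le C_1(1+\|\xi\|)^{p+\beta}w_h(\omega+\xi).\tag{7}$$

Because $U$ is smooth and $U(y,y)=I$, Taylor's formula and a cutoff give

$$U(x,y)=I+\sum_{j=1}^p(x_j-y_j)V_j(x,y)\qquad\text{on }\Omega\times\Omega,$$

with smooth compactly supported matrix functions $V_j$ on $\mathbb R^{2p}$. Write $V_j(x,y)=\iint e^{-i\xi\cdot x+i\zeta\cdot y}\hat V_j(\xi,\zeta)\,d\xi\,d\zeta$, where $\hat V_j$ decays faster than any power.

For a finite $\mathbb C^d$-valued measure $\nu$ on $\Omega$, let $\hat\nu(\omega)=\int e^{i\omega\cdot y}d\nu(y)$. Let $Q(\nu)$ and $Q^0(\nu)$ be the quadratic forms of the kernels $K_{\beta,h}U$ and $K_{\beta,h}I$. Then $Q^0(\nu)=\int\|\hat\nu\|^2w_h$. Integration by parts gives $z_jK_{\beta,h}(z)=-i\int e^{-i\omega\cdot z}\partial_jw_h(\omega)\,d\omega$, so

$$Q(\nu)-Q^0(\nu)=-i\sum_j\iiint\hat\nu(\omega+\xi)^*\,\hat V_j(\xi,\zeta)\,\hat\nu(\omega+\zeta)\,\partial_jw_h(\omega)\,d\omega\,d\xi\,d\zeta.$$

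By (7) and the Cauchy–Schwarz inequality in $\omega$,

$$|Q(\nu)-Q^0(\nu)|\le C_1^2h\,Q^0(\nu)\sum_j\iint\|\hat V_j(\xi,\zeta)\|_{\rm op}\big[(1+\|\xi\|)(1+\|\zeta\|)\big]^{(p+\beta)/2}d\xi\,d\zeta.$$

The integrals are finite, so the right side is at most $Ch\,Q^0(\nu)$. Taking $\nu(dx)=\sigma(x)\Pr(X\in dx)$ proves the stated inequality. Taking finitely supported $\nu$ shows that the kernel is PSD for $h\le\min(1,1/C)$. $\square$

### A.5. Proof of Theorem 3.1

*Proof.* We have $H_{ij}=H_{ji}$ and $\mathbb EH_{12}^2\le(\mathbb E\|\epsilon\|^2)^2<\infty$. By the strong law for U-statistics, almost surely

$$\frac{T_n}n\to D_{\beta,h},\qquad\mathbb E\big[(T_n^*)^2\mid\text{data}\big]=\frac2{(n-1)^2}\sum_{i\ne j}H_{ij}^2\to2\,\mathbb EH_{12}^2.$$

By Chebyshev's inequality, the sequence $Q_n^*$ is almost surely bounded. The rejection probability therefore tends to $1$ if $D_{\beta,h}>0$, and to $0$ if $D_{\beta,h}<0$. Now apply Proposition 2.4 and Theorem 2.6. $\square$

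### A.6. Proof of Proposition 5.1

*Proof.* (1) For $q'\ne\pm q$, the stabilizer of the pair is $O(d-1)$. In each tangent space it fixes the direction of the connecting geodesic and acts by the standard representation on the orthogonal complement. An equivariant isometry must therefore agree with geodesic transport up to one sign on each of these two summands. Moving $q'$ to $q$ along the geodesic shows, by continuity, that both signs are positive.

(2) Transport from $q'$ to $q$ is given by $Pv=v-\frac{q\cdot v}{1+q\cdot q'}(q+q')$. Since $2\cos^2(\rho(q,q')/2)=1+q\cdot q'$, for $u\in T_q\mathbb S^d$ and $v\in T_{q'}\mathbb S^d$ we obtain

$$2\cos^2\!\big(\rho(q,q')/2\big)\,\langle u,Pv\rangle=u\cdot v+\langle q\wedge u,\ q'\wedge v\rangle.$$

Put $W=(\epsilon,\ m(X)\wedge\epsilon)/\sqrt2$. The quantity in the proposition equals

$$\int\big\|\mathbb E[e^{i\omega\cdot X}W]\big\|^2w_h(\omega)\,d\omega.$$

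This is nonnegative, and it vanishes exactly when $\mathbb E(W\mid X)=0$ a.s. That condition is equivalent to $H_0$. $\square$
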